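# Closed Forms for Spectral Multivariate Matérn Models – All Parameters and All Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral multivariate Matérn model of Yarger, Stoev and Hsing allows asymmetric dependence under simple validity conditions. Its cross-covariances, however, are Fourier integrals. They have been evaluated in one dimension for a real directional measure, and otherwise only in special cases. We evaluate them for all smoothness and range parameters, at every lag and in every dimension. In one dimension the answer is a finite combination of Humbert functions. In space it is a finite combination of double and triple hypergeometric series when there is one axis of asymmetry, and an everywhere convergent series for an arbitrary directional measure. We also show that hypergeometric functions of one variable cannot give such formulas in general. In one dimension, with a non-real directional measure, they suffice exactly when both smoothness parameters are half-integers, or when the ranges agree and the smoothness parameters differ by an integer. In space, they fail in every oblique direction even when the two marginal models coincide.

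## 1. Introduction and main ideas

The multivariate Matérn model of Gneiting, Kleiber and Schlather (2010) is widely used for vector-valued spatial data, but its cross-covariances are symmetric and its parameters are awkwardly constrained. Yarger, Stoev and Hsing (2023), hereafter YSH, removed both difficulties by building the model in the frequency domain. They obtained several closed forms on the line, and left open the general one-dimensional formula and the spatial formulas. This paper supplies both.

Fix two components $j,k$ of a field on $\mathbb R^d$, with inverse ranges $a_j,a_k>0$ and smoothness parameters $\nu_j,\nu_k>0$. Throughout,
$$
a=a_j,\quad b=a_k,\quad \alpha=\nu_j+\tfrac d2,\quad \beta=\nu_k+\tfrac d2,\quad \gamma=\nu_j+\nu_k,
$$
and $g(r)=(a+ir)^{-\alpha}(b-ir)^{-\beta}$, with principal branches. The cross-covariance of YSH is
$$
C_{jk}(\mathbf h)=c_jc_k\int_{\mathcal S^{d-1}}\int_0^\infty e^{ir\langle \mathbf h,\boldsymbol\theta\rangle}g(\varphi(\boldsymbol\theta)r)\,r^{d-1}\,dr\,\mu_{jk}(d\boldsymbol\theta).\tag{1.1}
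$$
Here $c_j^2=a_j^{2\nu_j}\Gamma(\nu_j+d/2)/(\pi^{d/2}\Gamma(\nu_j))$, and $\varphi:\mathcal S^{d-1}\to\{-1,1\}$ is measurable and odd. The directional measure $\mu_{jk}$ is a finite complex measure with $\mu_{jk}(-A)=\overline{\mu_{jk}(A)}$. We write $d\boldsymbol\theta$ for surface measure (counting measure if $d=1$), so that $\mu_{jj}=\sigma_{jj}\,d\boldsymbol\theta$ gives variance $\sigma_{jj}$.

Since $g(-r)=\overline{g(r)}$, pairing $\boldsymbol\theta$ with $-\boldsymbol\theta$ gives
$$
C_{jk}(\mathbf h)=2c_jc_k\,\Re\int_{\{\varphi=1\}}G(\langle \mathbf h,\boldsymbol\theta\rangle)\,\mu_{jk}(d\boldsymbol\theta),\qquad G(t)=\int_0^\infty e^{itr}g(r)r^{d-1}dr.\tag{1.2}
$$
For $d=1$ we take $\varphi=\operatorname{sign}$ and $\mu_{jk}(\{1\})=\sigma$. Then
$$
C_{jk}(h)=2c_jc_k\Re(\sigma G(h))=:\Re(\sigma)C^{\Re}_{jk}(h)+\Im(\sigma)C^{\Im}_{jk}(h).\tag{1.3}
$$

Our first idea is to evaluate the complex function $G$ as a whole. It splits into an entire function and $|t|^\gamma$ times another, with a phase depending on the sign of $t$. The coefficients of the first part are regularized moments of $g$. They are determined by the phases of $g$ along its two branch cuts. The angular integration in (1.2) then involves only powers of $\langle\mathbf h,\boldsymbol\theta\rangle$, and these integrate to Student $t$ probabilities.

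Our second idea explains why simpler formulas have not been found. For $d=1$, the cross-covariance satisfies a differential equation whose solutions have the exponential rates $-a_j$, $0$ and $a_k$. A hypergeometric equation can link such rates only in a symmetric pattern.

*Outline.* Section 2 introduces the special functions and reviews earlier work. Section 3 evaluates $G$ and treats $d=1$. Section 4 treats all $d$ and contains the main result, Theorem 4.1. Section 5 discusses extensions. The impossibility proofs are in the Appendix.

## 2. Special functions and known closed forms – an overview

### 2.1 Humbert functions

We use two of Humbert's confluent functions (Erdélyi et al., 1953, Section 5.7.1), divided by $\Gamma(c)$ so that they are entire in their parameters:
$$
\boldsymbol\Xi_1(p,p',q;c;x,y)=\sum_{m,n\ge0}\frac{(p)_m(p')_n(q)_m}{\Gamma(c+m+n)}\frac{x^my^n}{m!\,n!}\qquad(|x|<1),
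$$
$$
\boldsymbol\Phi_2(p,q;c;x,y)=\sum_{m,n\ge0}\frac{(p)_m(q)_n}{\Gamma(c+m+n)}\frac{x^my^n}{m!\,n!}.
$$
Define
$$
\begin{aligned}
A_{jk}(t)&=\frac{\Gamma(d)\,a^{d-\alpha}}{\Gamma(\alpha)(a+b)^\beta}\,\boldsymbol\Xi_1\Big(1-\alpha,d,\beta;d+1-\alpha;\frac a{a+b},at\Big)=:\sum_{n\ge0}A^{jk}_nt^n,\\
B_{jk}(t)&=\boldsymbol\Phi_2(\alpha,\beta;1+\gamma;at,-bt)=:\sum_{n\ge0}B^{jk}_nt^n,\\
H_{jk}(t)&=A_{jk}(t)-t_+^\gamma B_{jk}(t),
\end{aligned}\tag{2.1}
$$
where $t_+=\max(t,0)$. Exchanging $(a,\alpha)$ with $(b,\beta)$ defines $A_{kj}$, $B_{kj}$ and $H_{kj}$. Note that $B_{kj}(t)=B_{jk}(-t)$.

For $c$ in a compact set, $|(c)_n|/n!$ and $n!/|\Gamma(c+n)|$ grow at most polynomially in $n$. Also $(m+n)!\ge m!\,n!$ and $a/(a+b)<1$. Hence
$$
|A_n^{jk}|+|B_n^{jk}|\le M(n+1)^M\max(a,b)^n/n!,\tag{2.2}
$$
where $M$ is locally uniform in $(\alpha,\beta)\in\mathbb C^2$. The bound remains true if the series defining the coefficients are summed in absolute value.

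As with the Bessel function $\mathcal K_\nu$ at integer order, one convention is needed. **If $\gamma$ is an integer, a quotient $N/\sin(\pi\gamma)$ stands for $(-1)^\gamma\pi^{-1}\partial N/\partial\nu_j$.** By (2.2) and Cauchy's estimates, this derivative may be taken term by term.

### 2.2 Closed forms in one variable

With $\vartheta=z\,d/dz$, a generalized hypergeometric equation is
$$
\prod_{l=1}^n(\vartheta-\lambda_l)\,F=z\prod_{l=1}^m(\vartheta-\lambda_l')\,F,\qquad \lambda_l,\lambda_l'\in\mathbb C.\tag{2.3}
$$

**Definition 2.1.** A function of $h$ on an interval is *classical* if it is algebraic over a field generated by $\mathbb C(h)$, finitely many functions $F(ch^r)$, and their derivatives. Here $c\neq0$, $r$ is a positive integer, and $F$ solves an equation (2.3). These data may differ from one generator to another.

The class contains exponentials, powers, logarithms, exponential integrals, and the Bessel, Struve and Whittaker functions. It contains all ${}_pF_q$ and Meijer $G$-functions, and it is closed under algebraic operations and differentiation. Every Matérn closed form in YSH is classical.

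### 2.3 Comparison with existing work

- **One dimension.** YSH express $C^\Re_{jk}$ through Whittaker functions. They find $C^\Im_{jk}$ in three cases: equal parameters with $2\nu\notin\mathbb N$; $\nu_j=\nu_k=1/2$; and $\nu_j=\nu_k=3/2$ with $a_j=a_k$. Theorem 3.2 removes these restrictions.

- **Higher dimensions.** For equal parameters, YSH evaluate the odd part along the axis of asymmetry and orthogonally to it. Yarger (2026) obtains odd parts in all dimensions for the squared-exponential and Cauchy families, and an integral representation for Gaussian scale mixtures. That paper notes that Matérn closed forms are still confined to $d=1$. For a different, isotropic model in the plane, Giorgi and Wallin (2026) give a beta-mixture integral.

- **Methods.** Formula (1.2) is a turning-bands representation (Matheron, 1973). Splitting a transform into two series is a standard Mellin technique (Wong, 1989). Our angular integrals are incomplete normal moments of the kind studied by Kamat (1953). The idea of ruling out hypergeometric expressions through Galois groups and the configuration of exponential rates is due to Fresán and Jossen (2021), building on Katz (1990). Their criterion concerns irreducible equations of order three. Our equations are reducible, and we work with the unipotent radical instead.

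## 3. Cross-covariances in one dimension

### 3.1 The transform along a ray

We evaluate $G$ for every $d$, since Section 4 needs it too.

**Proposition 3.1.** *For all $d\ge1$ and $t\in\mathbb R$,*
$$
G(t)=\frac{\pi}{\sin(\pi\gamma)}\Big\{e^{i\pi\nu_k}H_{jk}(-t)+e^{-i\pi\nu_j}H_{kj}(t)\Big\}.\tag{3.1}
$$

*Proof.* The left side is continuous in $\nu_j$, and the expression in braces is analytic in $\nu_j$. By l'Hôpital's rule we may assume $\gamma\notin\mathbb Z$.

*Step 1: splitting the integral.* Fix $R>\max(a,b)$ and write $(1+ay)^{-\alpha}(1-by)^{-\beta}=\sum_n q_ny^n$. For $|r|\ge R$ and $\Re r>0$,
$$
r^{d-1}g(r)=\sum_{n\ge0}f_nr^{-\gamma-1-n},\qquad f_n=e^{-i\pi(\alpha-\beta)/2}(-i)^nq_n,
$$
and $\sum_n|f_n|R^{-n}<\infty$. For noninteger $s>0$ and $\Re z\ge0$, the power series of the incomplete gamma function gives
$$
\int_R^\infty e^{-zr}r^{-s-1}dr=\Gamma(-s)z^s+\sum_{l\ge0}\frac{(-z)^lR^{l-s}}{l!\,(s-l)}.
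$$
Apply this with $z=-it$ and $s=\gamma+n$, and expand $e^{itr}$ on $[0,R]$. Since $|\gamma+n-l|$ is bounded below, all sums converge absolutely. We obtain
$$
G(t)=\sum_nf_n\Gamma(-\gamma-n)(-it)^{\gamma+n}+\sum_lm_l\frac{(it)^l}{l!},\tag{3.2}
$$
where
$$
m_l=\int_0^Rr^{l+d-1}g(r)\,dr+\sum_n\frac{f_nR^{l-\gamma-n}}{\gamma+n-l}.
$$
Now $B_{jk}(-t)=\sum_nq_nt^n/\Gamma(1+\gamma+n)$. By the reflection formula, the first sum in (3.2) equals
$$
-\frac{\pi}{\sin(\pi\gamma)}\,e^{-i\pi(\nu_j-\nu_k)/2}(-it)^\gamma B_{jk}(-t).
$$
The factor $e^{-i\pi(\nu_j-\nu_k)/2}(-it)^\gamma$ is $e^{-i\pi\nu_j}t^\gamma$ for $t>0$ and $e^{i\pi\nu_k}|t|^\gamma$ for $t<0$. This accounts for the $B$ terms in (3.1).

*Step 2: the moments.* With $\gamma=\alpha+\beta-d$, the expression $m_l$ is holomorphic on the connected set $\{(\alpha,\beta)\in\mathbb C^2:\alpha+\beta\notin\mathbb Z\}$. It therefore suffices to compute it for $0<\alpha,\beta<1$ with $\alpha+\beta\ne1$. Put $s=l+d$ and
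$$
\Psi(r)=\int_0^rx^{s-1}g(x)\,dx-m_l.
$$
This function is holomorphic for $\Re r>0$ and continuous up to the imaginary axis. For $|r|\ge R$,
$$
\Psi(r)=\sum_n\frac{f_nr^{s-\alpha-\beta-n}}{s-\alpha-\beta-n}.
$$
The series shows that $i^{-s}e^{i\pi\alpha}\Psi(iy)$ is real for $y\ge R$. Its derivative for $y>a$ is $y^{s-1}(y-a)^{-\alpha}(b+y)^{-\beta}$, which is real. So it is also real at $y=a$. In the same way, $i^{-s}e^{-i\pi\beta}\Psi(-ib)$ is real.

Let $I=i^{-s}m_l$ and
$$
P=\int_0^ay^{s-1}(a-y)^{-\alpha}(b+y)^{-\beta}dy,\qquad Q=\int_0^by^{s-1}(a+y)^{-\alpha}(b-y)^{-\beta}dy.
$$
Then $i^{-s}\Psi(ia)=P-I$ and $i^{-s}\Psi(-ib)=(-1)^sQ-I$. The two reality conditions become
$$
\Im(e^{i\pi\alpha}I)=P\sin\pi\alpha,\qquad \Im(e^{-i\pi\beta}I)=-(-1)^sQ\sin\pi\beta.
$$
Their unique solution is
$$
I=\frac{e^{i\pi\beta}P\sin\pi\alpha+(-1)^se^{-i\pi\alpha}Q\sin\pi\beta}{\sin\pi(\alpha+\beta)}.
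$$
In $P$, substitute $y=a(1-u)$ and expand $(1-au/(a+b))^{-\beta}$. This gives
$$
P\sin\pi\alpha=\frac{\pi\Gamma(s)a^{s-\alpha}}{\Gamma(\alpha)(a+b)^\beta}\sum_{m\ge0}\frac{(1-\alpha)_m(\beta)_m}{\Gamma(s+1-\alpha+m)\,m!}\Big(\frac a{a+b}\Big)^m=\pi\,l!\,A_l^{jk}.
$$
Likewise $Q\sin\pi\beta=\pi\,l!\,A_l^{kj}$. Since $\sin\pi(\alpha+\beta)=(-1)^d\sin\pi\gamma$,
$$
m_l\frac{(it)^l}{l!}=\frac\pi{\sin(\pi\gamma)}\Big\{e^{i\pi\nu_k}A_l^{jk}(-t)^l+e^{-i\pi\nu_j}A_l^{kj}t^l\Big\}.
$$
This identity extends to all $\alpha+\beta\notin\mathbb Z$ by analytic continuation. Summing over $l$ gives the $A$ terms in (3.1). ∎

### 3.2 Cross-covariances with complex directional measure

**Theorem 3.2.** *Let $d=1$. For all $a_j,a_k,\nu_j,\nu_k>0$, $\sigma\in\mathbb C$ and $h\in\mathbb R$,*
$$
C_{jk}(h)=\frac{2\pi c_jc_k}{\sin(\pi\gamma)}\Big\{\Re(\sigma e^{i\pi\nu_k})H_{jk}(-h)+\Re(\sigma e^{-i\pi\nu_j})H_{kj}(h)\Big\}.\tag{3.3}
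$$
*Moreover,*
$$
\begin{aligned}
\cos(\pi\nu_j)\,C^\Im_{jk}(h)&=\sin(\pi\nu_j)\,C^\Re_{jk}(h)-2\pi c_jc_kA_{jk}(-h),&&h\ge0,\\
\cos(\pi\nu_k)\,C^\Im_{jk}(h)&=-\sin(\pi\nu_k)\,C^\Re_{jk}(h)+2\pi c_jc_kA_{kj}(h),&&h\le0.
\end{aligned}\tag{3.4}
$$

*Proof.* Insert (3.1) into (1.3) to get (3.3). For $\gamma\notin\mathbb Z$, the choices $\sigma=ie^{i\pi\nu_j}$ and $\sigma=ie^{-i\pi\nu_k}$ each remove one term and give (3.4). The remaining cases follow by continuity. ∎

**Remark 3.3 (Interpretation).** Away from half-integer smoothness, (3.4) says that on each half-line $C^\Im_{jk}$ is a multiple of the Whittaker cross-covariance of YSH plus a single Humbert function.

### 3.3 When functions of one variable suffice

Let $d=1$ and $\partial=d/dh$. For $\Im h>0$, integrate the $r$-derivative of $e^{ihr}(a+ir)^{1-\alpha}(b-ir)^{1-\beta}$ over $(0,\infty)$. This gives $LG=-ia^{1-\alpha}b^{1-\beta}$, where
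$$
L=h(\partial+a)(\partial-b)+(1-\alpha)(\partial-b)+(1-\beta)(\partial+a).
$$
The equation continues $G$ analytically across $\mathbb R\setminus\{0\}$. By continuity, the extension agrees there with (1.2). Hence
$$
LC_{jk}=2c_jc_ka^{1-\alpha}b^{1-\beta}\,\Im(\sigma),\qquad h\neq0.\tag{3.5}
$$

**Theorem 3.4.** *Let $d=1$ and $\Im(\sigma)\ne0$. Then $C_{jk}$ is classical on some (equivalently, every) interval of nonzero lags if and only if*

1. *$\nu_j$ and $\nu_k$ both belong to $\{1/2,3/2,\dots\}$, or*
2. *$a_j=a_k$ and $\nu_j-\nu_k\in\mathbb Z$.*

*Proof.* Since $C_{jk}(-h)=C_{kj}(h)$, we may take $h>0$. Necessity is proved in Appendix A.2. For sufficiency, recall that $C^\Re_{jk}$ is classical.

In case 1, write $\alpha=m+1$ and $\beta=n+1$. Differentiating the YSH formula for $\nu_j=\nu_k=1/2$ under the integral sign gives
$$
C^\Im_{jk}(h)=-2c_jc_k\,\frac{(-\partial_a)^m(-\partial_b)^n}{m!\,n!}\left[\frac{e^{-ah}\operatorname{Ei}(ah)+e^{bh}\mathrm E_1(bh)}{a+b}\right].
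$$

In case 2, put $m=|\nu_j-\nu_k|$ and $\nu=\max(\nu_j,\nu_k)$. Then $g(r)=(a\mp ir)^m(a^2+r^2)^{-\nu-1/2}$. So $C^\Im_{jk}$ is a multiple of $(a\mp\partial)^my$, where $y$ is the function $C^\Im$ for equal parameters $(a,\nu)$. With $\vartheta=h\partial$, equation (3.5) says that $\{\vartheta(\vartheta-2\nu)-a^2h^2\}y$ is a multiple of $h$. Thus
$$
(\vartheta-1)\vartheta(\vartheta-2\nu)y=a^2h^2(\vartheta+1)y,
$$
which has the form (2.3) in the variable $z=a^2h^2/4$. ∎

## 4. Spatial cross-covariances

### 4.1 Arbitrary parameters and directional measure

Write $\mathbf h=\rho\mathbf e$ with $\rho\ge0$ and $\|\mathbf e\|=1$. For $s\ge0$, define
$$
\omega_s(\mathbf e)=\int_{\{\varphi=1\}}\langle\mathbf e,\boldsymbol\theta\rangle_+^s\,\mu_{jk}(d\boldsymbol\theta),\qquad t_+^0:=\tfrac12(1+\operatorname{sign}t),
$$
and
$$
\eta_s=\frac{\pi^{(d-1)/2}\Gamma(\frac{s+1}2)}{\Gamma(\frac{s+d}2)},\qquad
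\Theta_s(\tau)=\frac{2\Gamma(\frac s2+1)}{\sqrt\pi\,\Gamma(\frac{s+1}2)}\,\tau\,{}_2F_1\Big(\frac12,\frac{1-s}2;\frac32;\tau^2\Big).
$$
Let $T_f(\,\cdot\,;\mathbf R)$ be the centered multivariate Student distribution function with $f$ degrees of freedom and scale matrix $\mathbf R$, which may be singular.

**Theorem 4.1.** *For every $d\ge1$, all $a_j,a_k,\nu_j,\nu_k>0$, every $\varphi$ and $\mu_{jk}$, and every $\mathbf h\in\mathbb R^d$,*
$$
C_{jk}(\mathbf h)=\frac{2\pi c_jc_k}{\sin(\pi\gamma)}\,\Re\Big\{e^{i\pi\nu_k}\mathcal H_{jk}(-\mathbf h)+e^{-i\pi\nu_j}\mathcal H_{kj}(\mathbf h)\Big\}.\tag{4.1}
$$
*Here*
$$
\mathcal H_{jk}(\rho\mathbf e)=\sum_{n\ge0}A_n^{jk}\rho^n\{\omega_n(\mathbf e)+(-1)^n\omega_n(-\mathbf e)\}-\sum_{n\ge0}B_n^{jk}\rho^{n+\gamma}\omega_{n+\gamma}(\mathbf e),\tag{4.2}
$$
*and $\mathcal H_{kj}$ uses $A_n^{kj},B_n^{kj}$ with the same $\omega_s$. The series converge absolutely and uniformly on bounded sets. The angular terms are explicit in the following cases.*

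1. *(Polyhedral models.) Suppose that, up to $d\boldsymbol\theta$-null sets, $\{\varphi=1\}$ is a finite disjoint union of sets $\{\boldsymbol\theta:\mathbf U_l\boldsymbol\theta>\mathbf 0\}$, where the matrices $\mathbf U_l$ have nonzero rows. Suppose $\mu_{jk}$ has a density equal to $\sigma_l$ on the $l$-th set. Then*
$$
\omega_s(\mathbf e)=\eta_s\sum_l\sigma_l\,T_{s+1}\Big(\sqrt{s+1}\,\mathbf U_l\mathbf e;\ \mathbf U_l(\mathbf I-\mathbf e\mathbf e^\top)\mathbf U_l^\top\Big).\tag{4.3}
$$

2. *(One axis.) Suppose $\varphi(\boldsymbol\theta)=\operatorname{sign}\langle\boldsymbol\theta,\mathbf u\rangle$ almost everywhere, with $\|\mathbf u\|=1$, and $\mu_{jk}=\{\Re\sigma+i\varphi\,\Im\sigma\}\,d\boldsymbol\theta$. With $\tau=\langle\mathbf e,\mathbf u\rangle$,*
$$
\begin{aligned}
\mathcal H_{jk}(\rho\mathbf e)={}&\sigma\sum_{n\text{ even}}A_n^{jk}\eta_n\rho^n+\sigma\sum_{n\text{ odd}}A_n^{jk}\eta_n\rho^n\Theta_n(\tau)\\
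&-\frac\sigma2\sum_{n\ge0}B_n^{jk}\eta_{n+\gamma}\rho^{n+\gamma}\{1+\Theta_{n+\gamma}(\tau)\}.
\end{aligned}\tag{4.4}
$$

*Proof.* Insert (3.1) into (1.2) and use $t^n=t_+^n+(-1)^n(-t)_+^n$. The quantities $|\omega_s|$ are bounded by the total variation of $\mu_{jk}$, also for complex $s$ with $\Re s>0$. So (2.2) justifies termwise integration, and termwise differentiation in $\nu_j$. This proves (4.1) and (4.2).

For Claim 1, let $\mathbf Z$ be standard normal in $\mathbb R^d$, and let $\mathcal C=\{\mathbf x:\mathbf U\mathbf x>\mathbf 0\}$. We have $\eta_s=\int_{\mathcal S^{d-1}}\langle\mathbf e,\boldsymbol\theta\rangle_+^sd\boldsymbol\theta$. Polar coordinates therefore give
$$
\frac1{\eta_s}\int_{\mathcal C\cap\mathcal S^{d-1}}\langle\mathbf e,\boldsymbol\theta\rangle_+^s\,d\boldsymbol\theta=\frac{\mathbb E[\langle\mathbf e,\mathbf Z\rangle_+^s\mathbb I(\mathbf Z\in\mathcal C)]}{\mathbb E[\langle\mathbf e,\mathbf Z\rangle_+^s]}=\mathbb P(\chi\mathbf e+\mathbf Z_\perp\in\mathcal C).
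$$
Here $\mathbf Z_\perp=(\mathbf I-\mathbf e\mathbf e^\top)\mathbf Z$, and $\chi$ is independent of it, with density proportional to $x^se^{-x^2/2}$ on $(0,\infty)$. Thus $\chi$ has the chi distribution with $s+1$ degrees of freedom. The last event is $\{-\mathbf U\mathbf Z_\perp/\chi<\mathbf U\mathbf e\}$, which proves (4.3).

For Claim 2, the probability is $\mathbb P(\tau\chi+\sqrt{1-\tau^2}\,N>0)$ with $N$ standard normal. This equals $\mathbb P(N/\sqrt{N^2+\chi^2}>-\tau)$. The ratio has density proportional to $(1-t^2)^{(s-1)/2}$ on $(-1,1)$. Integrating its binomial series gives $\omega_s(\mathbf e)=\sigma\eta_s\{1+\Theta_s(\tau)\}/2$. Since $\Theta_s$ is odd, (4.4) follows. ∎

**Remark 4.2 (Hypergeometric form).** Substituting the series for $A_n$, $B_n$ and $\Theta_s$ turns (4.4) into two double and two triple series whose coefficients are quotients of gamma functions. They converge absolutely at every lag. Indeed, the ${}_2F_1$ series in $\Theta_s$ has absolute sum $O(2^{s/2})$ on $|\tau|\le1$, as one sees by writing $(1-y)^{(s-1)/2}$ as an integer power times a power with exponent in $[-1/2,1/2)$. Then (2.2) applies.

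**Remark 4.3 (Planar models).** Let $d=2$, and measure angles from $\mathbf e$. An arc $(\phi_1,\phi_2)\subset[-\pi/2,\pi/2]$ on which $\varphi=1$ and the density is $\sigma_l$ contributes
$$
\tfrac12\sigma_l\eta_s\{\Theta_s(\sin\phi_2)-\Theta_s(\sin\phi_1)\}
$$
to $\omega_s(\mathbf e)$. So every planar polyhedral model is a finite combination of series of the kind in (4.4). This includes the SMM-0, SMM-R and SMM-C models fitted in YSH.

### 4.2 Equal parameters and oblique directions

Now let $a_j=a_k=a$ and $\nu_j=\nu_k=\nu$. Denote by $C^\Im$ the cross-covariance of Theorem 4.1(2) with $\sigma=i$, and put $k_\lambda(x)=x^\lambda\mathcal K_\lambda(x)$.

**Theorem 4.4.** *For every $d$, and $\tau=\langle\mathbf e,\mathbf u\rangle$,*
$$
C^\Im(\rho\mathbf e)=-\frac{2^{3/2-\nu}}{\sqrt\pi\,\Gamma(\nu)}\,y(a\rho),\qquad y(x)=x\int_0^\tau k_{\nu-1/2}\big(x\sqrt{1-t^2}\big)\,dt.\tag{4.5}
$$
*For every $\nu>0$, the function $\rho\mapsto C^\Im(\rho\mathbf e)$ is classical if and only if $\tau\in\{-1,0,1\}$.*

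*Proof.* Write $(a^2+r^2)^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty v^{\alpha-1}e^{-v(a^2+r^2)}dv$. The Gaussian transform of Yarger (2026, Proposition 1) takes the form
$$
\int_{\mathbb R^d}e^{i\langle\mathbf h,\mathbf x\rangle-v\|\mathbf x\|^2}\,i\operatorname{sign}\langle\mathbf x,\mathbf u\rangle\,d\mathbf x=-\Big(\frac\pi v\Big)^{d/2}\frac{\rho}{\sqrt{\pi v}}\int_0^\tau e^{-\rho^2(1-t^2)/(4v)}dt.
$$
Exchange the integrals, and use
$$
\int_0^\infty v^{\lambda-1}e^{-a^2v-w^2/(4v)}dv=2^{1-\lambda}a^{-2\lambda}k_\lambda(aw)
$$
with $\lambda=\nu-1/2$. This gives (4.5).

For $\tau=0$ the function vanishes. Since (4.5) does not involve $d$, for $\tau=\pm1$ it is the one-dimensional function, which is classical by Theorem 3.4. The case $0<|\tau|<1$ is treated in Appendix A.3. ∎

The directions in which YSH evaluated this function are thus the only ones in which a classical formula exists.

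## 5. Discussion and extensions

We have evaluated the cross-covariances (1.1) without restricting the parameters or the dimension. We close with one extension and the limits of the results.

### 5.1 The symmetric factorization

YSH also ask for closed forms when $g$ is replaced by $(a^2+r^2)^{-\alpha/2}(b^2+r^2)^{-\beta/2}$, as in Bolin and Wallin (2020). This product equals $\mathbb E[(\xi^2+r^2)^{-(\alpha+\beta)/2}]$, where $\xi^2=Xa^2+(1-X)b^2$ and $X\sim\mathrm{Beta}(\alpha/2,\beta/2)$. Giorgi and Wallin (2026) use this mixture in the planar isotropic case.

Let $A_n^\circ,B_n^\circ$ be the coefficients (2.1) for unit ranges and common smoothness $\gamma/2$. For common inverse range $\xi$ they become $\xi^{n-\gamma}A_n^\circ$ and $\xi^nB_n^\circ$. Since $\xi$ lies between $a$ and $b$, we may take expectations term by term. So Theorem 4.1 holds for this model with phases $e^{\pm i\pi\gamma/2}$ and coefficients $A_n^\circ\,\mathbb E\xi^{n-\gamma}$ and $B_n^\circ\,\mathbb E\xi^n$. By Euler's integral,
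$$
\mathbb E\xi^x=b^x\,{}_2F_1\Big(-\frac x2,\frac\alpha2;\frac{\alpha+\beta}2;1-\frac{a^2}{b^2}\Big).
$$

### 5.2 Remaining questions

For $d\ge2$, the impossibility result is proved only for equal marginal parameters. Definition 2.1 also does not allow arbitrary compositions of special functions. Finally, although (2.2) gives factorial decay of the terms, cancellation should be expected at large lags and near integer $\gamma$. We have not compared the series numerically with Fourier methods.

## Appendix A. Proofs of impossibility

### A.1 Hypergeometric Galois groups

Take finitely many equations (2.3), each with its own substitution $z=ch^r$. Let $E$ be the field generated over $\mathbb C(h)$ by all their solutions and derivatives, viewed as germs at an ordinary point. Let $\mathcal G$ be the differential Galois group of $E$, and let $\mathfrak u$ be the Lie algebra of its unipotent radical.

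We use the following standard facts. For (F1)–(F3), see van der Put and Singer (2003, Chapters 1–3 and 5). For (F4), see Luke (1969, Chapter 5) or Katz (1990, Chapter 3).

**(F1)** The group $\mathcal G$ is linear algebraic, acts faithfully on the sum of the solution spaces, and has fixed field $\mathbb C(h)$. A finite-dimensional subspace of $E$ is $\mathcal G$-stable exactly when it is the full solution space of an operator with rational coefficients. A $\mathcal G$-module is semisimple exactly when $\mathfrak u$ acts on it by zero.

**(F2)** The field $E$ embeds in the field of formal solutions at infinity, and $\mathcal G$ then contains the exponential torus and the formal monodromy. The torus splits each $\mathcal G$-module into weight spaces, labelled by exponential factors. Weights add in tensor products. We call the weight of $e^{\kappa h}$ *linear* and denote it by $\kappa$. The formal monodromy multiplies $e^{\kappa h}h^\lambda\sum_{n\ge0}c_nh^{-n}$ by $e^{2\pi i\lambda}$.

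**(F3)** If all singularities are regular, the monodromy group is Zariski dense in the Galois group.

**(F4)** If $n\le m$ in (2.3), no formal solution at infinity has an exponential factor. If $n>m$, the only finite singularity is a regular one at $0$. At infinity there are then $m$ formal solutions without exponential factor. The other $n-m$ are $\exp\{(n-m)\zeta z^{1/(n-m)}\}z^\lambda$ times a power series in $z^{-1/(n-m)}$, where $\zeta^{n-m}=1$ and $\lambda$ does not depend on $\zeta$.

We also use a trace argument. Suppose $y$ is algebraic over $E$ and $Dy\in E$, where $D$ is an operator over $\mathbb C(h)$ with a full set of solutions in $E$. The normalized trace $\tilde y\in E$ satisfies $D\tilde y=Dy$, because the trace commutes with differentiation. Hence $y-\tilde y\in\ker D$, and $y\in E$.

**Lemma A.1.**

*(i) In any composition factor of the $\mathcal G$-module $\mathfrak u$, the nonzero linear weights have the same modulus, and the formal monodromy acts on their weight spaces by a common scalar.*

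*(ii) If $X,Y\in\mathfrak u$ have nonzero weights whose sum is nonzero, then $[X,Y]=0$.*

*Proof.* For each generating equation, take a composition series of its solution space $V$ over $\mathbb C(z)$. Passing from $z$ to $h$ replaces its Galois group by a normal subgroup of finite index. By Clifford's theorem the factors remain semisimple. So $\mathfrak u$ embeds equivariantly in the sum of the spaces $\mathfrak n(V)$ of endomorphisms that strictly lower these filtrations.

If $n\le m$, all weights of $\mathfrak n(V)$ are zero. Suppose $n>m$. The formal monodromy in $z$ permutes the nonzero weights of $V$ transitively, so they all occur in one factor $W=V''/V'$. Every other factor is irreducible and regular singular, with monodromy only around $0$ and $\infty$. By (F3), it is a line of weight zero.

A composition factor of $\mathfrak n(V)$ with a nonzero weight is therefore a constituent of $W\otimes\Lambda$ or $W^*\otimes\Lambda$, where $\Lambda$ is a line of weight zero. Now (i) follows from (F4).

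For (ii), both $V'$ and $V/V''$ have only the weight zero. Hence an element of $\mathfrak n(V)$ of nonzero weight kills $V'$ and maps $V$ into $V''$. It also maps $V''$ into $V'$. A product of two such elements factors through a map $V/V''\to V'$, so it either vanishes or has weight zero. ∎

### A.2 Necessity in Theorem 3.4

Suppose $C_{jk}$ is classical, so that it is algebraic over some $E$. The solutions of $Ly=0$ are $e^{-ah}$ times solutions of Kummer's equation with parameters $(1-\alpha,1-\gamma)$ in the variable $(a+b)h$. We may therefore enlarge $E$ to contain $V_0=\ker L$.

By (3.5) and the trace argument, $C_{jk}\in E$. So $V=\{y\in E:Ly\in\mathbb C\}$ is a three-dimensional $\mathcal G$-module, and $V/V_0$ is trivial. It has a basis of formal solutions
$$
v_{-a}=e^{-ah}h^{\alpha-1}(1+\cdots),\qquad v_b=e^{bh}h^{\beta-1}(1+\cdots),\qquad v_0=\sum_{n\ge0}w^{(n)}(0)h^{-n-1},
$$
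where $w(t)=(a-t)^{-\alpha}(b+t)^{-\beta}$.

To verify the last one, apply the formal Borel transform, which sends $h^{-n-1}$ to $t^n/n!$ and kills polynomials. It sends $v_0$ to $w$, and turns the operators $h$ and $\partial$ into $\partial_t$ and $-t$. The transform of $Lv_0$ is then zero, so $Lv_0$ is a polynomial. By its degree, it is constant.

The weights $-a,b,0$ are distinct. Every submodule of $V$ is therefore spanned by some of these three vectors.

*Step 1: no proper submodule contains $v_0$.* Otherwise $v_0$ is killed by an operator $P=\sum_{l=0}^Nh^lp_l(\partial)$ with $\deg p_l\le2$ and $p_N\ne0$. The Borel transform gives
$$
\sum_{l=0}^N\partial_t^l\{p_l(-t)w(t)\}=0.
$$
Since $w$ is unbounded at $t=a$ and $t=-b$, the leading coefficient $p_N(-t)$ vanishes at both points. As $\deg p_N\le2$, it follows that $p_N(0)\ne0$. But then $Pv_0$ has the nonzero leading term $p_N(0)w(0)h^{N-1}$, a contradiction.

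*Step 2: $\mathbb Cv_{-a}$ is a submodule only if $\alpha\in\mathbb N$.* If it is a submodule, $v_{-a}$ has a rational logarithmic derivative. The only finite singularity of $L$ is regular, at $0$, with exponents $0$ and $\gamma$. Hence $v_{-a}=h^\lambda e^{-ah}p(h)$ with $p$ a polynomial and $\lambda\in\{0,\gamma\}$. Comparing at infinity gives $\lambda+\deg p=\alpha-1$. Since $\gamma=\alpha+\beta-1>\alpha-1$, we get $\lambda=0$ and $\alpha\in\mathbb N$. Likewise, $\mathbb Cv_b$ is a submodule only if $\beta\in\mathbb N$. So if both lines are submodules, condition 1 holds.

*Step 3: neither line is a submodule.* Then $V_0$ is irreducible, so $\mathfrak u$ kills it. By Step 1, $V$ is not semisimple. Hence $X\mapsto Xv_0$ is a nonzero $\mathcal G$-map from $\mathfrak u$ to $V_0$, and $V_0$ is a composition factor of $\mathfrak u$. Lemma A.1(i) gives $a=b$ and $e^{2\pi i\alpha}=e^{2\pi i\beta}$. This is condition 2.

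*Step 4: exactly one line is a submodule.* Call it $\mathbb Cv_\kappa$, where $\{\kappa,\kappa'\}=\{-a,b\}$. Then $V_0$ is not semisimple. By Step 1, neither is $V/\mathbb Cv_\kappa$. The algebra $\mathfrak u$ acts strictly triangularly on $v_\kappa,v_{\kappa'},v_0$. Taking weight components and rescaling, we find $X,Y\in\mathfrak u$ of weights $\kappa-\kappa'$ and $\kappa'$ with
$$
Xv_{\kappa'}=v_\kappa,\qquad Yv_0=v_{\kappa'}.
$$
Since $\kappa\kappa'<0$, the number $\kappa-\kappa'$ is not a weight of $V$, so $Xv_0=0$. Thus $[X,Y]v_0=v_\kappa\ne0$. This contradicts Lemma A.1(ii), so this case does not occur. ∎

### A.3 Oblique directions in Theorem 4.4

By oddness, assume $0<\tau<1$. Put $\delta=\sqrt{1-\tau^2}$, $\vartheta=x\,d/dx$ and $D=\vartheta(\vartheta-2\nu)-x^2$. We have
$$
\vartheta(\vartheta-2\lambda)k_\lambda=x^2k_\lambda,\qquad(\vartheta-2\lambda)k_\lambda=-k_{\lambda+1},\qquad k_{\lambda+1}'=-xk_\lambda.
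$$
With $\lambda=\nu-1/2$, and both Bessel functions evaluated at $x\sqrt{1-t^2}$, these identities give
$$
D\{xk_\lambda\}=-x\{k_{\lambda+1}+x^2t^2k_\lambda\}=-x\,\partial_t\{tk_{\lambda+1}\}.
$$
Integrating over $t\in(0,\tau)$ yields
$$
Dy=-\tau\phi,\qquad \phi(x)=x\,k_{\nu+1/2}(\delta x).\tag{A.1}
$$

Let $V_1=\ker D$, and let $V_2$ be the solution space of the second-order Bessel-type equation for $\phi$. Both equations have the form (2.3) in a multiple of $x^2$. Their weights are $\pm1$ and $\pm\delta$, respectively.

The Galois group of Bessel's equation is $\mathrm{SL}_2$, except at orders in $\frac12+\mathbb Z$, where it is a torus (Kolchin, 1968). The spaces $V_1,V_2$ consist of Bessel functions of orders $\nu$ and $\nu+1/2$, multiplied by powers of $x$. Hence both are semisimple. On at least one of them, the Lie algebra of the Galois group contains $\mathfrak{sl}_2$.

Suppose $y$ is classical. Enlarge $E$ to contain $V_1$ and $V_2$. Then $y\in E$, by (A.1) and the trace argument. Let $V_3\subset V_2$ be the submodule generated by $\phi$, and put $V=\{f\in E:Df\in V_3\}$. We have an exact sequence
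$$
0\to V_1\to V\xrightarrow{\,D\,}V_3\to0.\tag{A.2}
$$

*The sequence splits.* The action of $\mathfrak u$ on $V$ defines a $\mathcal G$-map $\mathfrak u\to\operatorname{Hom}(V_3,V_1)$. The weights of the target are simple and lie among the four distinct numbers $\pm1\pm\delta$. Suppose the image is nonzero, and let $Z$ be an irreducible submodule of it.

If $\mathfrak{sl}_2$ acts on $V_1$, then $\operatorname{Lie}\mathcal G$ has elements of weights $\pm2$ that act on $V_1$ as raising and lowering operators. They kill $V_2$, because $2\notin\{0,\pm2\delta\}$. So $Z$ contains the two weights $\pm1+\epsilon\delta$ for some sign $\epsilon$.

If instead $\mathfrak{sl}_2$ acts on $V_2$, then $V_3=V_2$. The same argument with elements of weights $\pm2\delta$ shows that $Z$ contains the two weights $\epsilon\pm\delta$.

In both cases $Z$ has weights of moduli $1+\delta$ and $1-\delta$, contrary to Lemma A.1(i). So $\mathfrak u$ kills $V$, and (A.2) splits by (F1).

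*A splitting is impossible.* Let $\iota:V_3\to V$ be an equivariant section. By Cramer's rule for the Wronskian matrix, $\iota$ is given by a unique differential operator over $E$ of order less than $\dim V_3$. Uniqueness makes its coefficients $\mathcal G$-invariant, hence rational. Since $y+\tau\iota(\phi)\in V_1$,
$$
y=R_1\phi+R_2\phi'+v,\qquad R_1,R_2\in\mathbb C(x),\quad v\in V_1.
$$
As $x\to+\infty$, the functions $y$, $\phi$ and $\phi'$ decay exponentially. So $v=c\,k_\nu$ for a constant $c$.

Continue this identity analytically to $x=Re^{\pm i\pi}$. Recall that $k_\lambda(x)\sim\sqrt{\pi/2}\,x^{\lambda-1/2}e^{-x}$ for $|\arg x|\le\pi$. The term $R_1\phi+R_2\phi'$ is $O(R^Ne^{\delta R})$ for some $N$. Since $\delta<1$, it follows that $y/k_\nu\to c$ on both rays. On the other hand, Laplace's method applied to (4.5) gives
$$
y(x)\sim\sqrt{\frac\pi2}\,x^\nu\int_0^\tau(1-t^2)^{(\nu-1)/2}e^{R\sqrt{1-t^2}}dt\sim\sqrt{\frac\pi2}\,x^\nu e^R\sqrt{\frac\pi{2R}}.
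$$
Thus $y/k_\nu\to\pm i\sqrt{\pi/2}$, with opposite signs on the two rays. This is a contradiction, so $y$ is not classical. ∎
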